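# Patterns without Priors: A Universal de Finetti Theorem for Finite-State Stationary Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

For an exchangeable process, one small statistic of the sample specifies a model with independent outcomes which every Bayesian, told only that statistic, accepts as approximately correct. This paper extends that property to all finite-state stationary processes, with short independent blocks in place of independent outcomes. For each $\epsilon>0$ we construct a single rule that selects one of at most $e^{\epsilon n+o(n)}$ such models from a sample of length $n$. Under every stationary distribution, the conditional law of the entire sample given the selected model approaches that model, in mean, in Ornstein's $\bar d$ distance. Further conditioning on a learnable parameter does not change this. No rule with only $e^{o(n)}$ models works for all stationary distributions. Using the infinite path, we also construct one $\sigma$-field which, under every stationary distribution, is learnable in the time-average sense and has components that are patterns and are asymptotically $\bar d$-close, in mean, to products of blocks.

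## 1 Introduction

Jackson, Kalai and Smorodinsky (1997, 1999) ask which of the many Bayesian representations of a stochastic process is the natural one. They want components that are simple and learnable. Under an asymptotic mixing condition, their answer is to condition on the tail field. They propose the resulting components, which they call patterns, as the models that an econometrician could learn from data.

Their benchmark is de Finetti's theorem, which delivers two further things. First, its components have independent outcomes, whereas a pattern only forgets its initial history. Second, its parameter can be read from the data without knowing the prior. A Bayesian with any exchangeable prior who is told the frequency of heads in $n$ tosses will believe, up to changes in a small fraction of the periods, that the tosses are i.i.d. with that frequency. Econometricians with different priors can therefore share a model.

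We show that both features extend to every finite-state stationary process, provided that independence is asked of blocks of periods. The block length may grow as slowly as one likes. No mixing or ergodicity is assumed.

**Models.** A first attempt is to cut the sample into short blocks and treat them as independent draws from their empirical distribution. This is the idea of the block bootstrap (Künsch (1989)).

To see what it misses, consider a *seasonal coin* whose probability of heads at time $t$ is $\frac12+\frac14\cos(\phi+\alpha t)$. Here $\alpha=2\pi\sqrt2$ and the phase $\phi$ is uniform. Writing heads as 1, the statistic $|\frac1n\sum_t X_te^{i\alpha t}|$ tends to $1/8$. Under the model just described it tends to 0, because drawing blocks independently scrambles the phase.

The remedy is to give each block a label, here its approximate phase, and to draw each block from among the observed blocks with the same label. The resulting model is not stationary. We take from Jackson, Kalai and Smorodinsky the idea that it need not be.

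In this example we knew what to put in the label. A general stationary process may have structure of unknown kinds at infinitely many time scales. Theorem 1 gives one procedure that finds adequate labels for every such process from a single finite sample.

**Learnability.** Labels that repeat the whole sample would fit perfectly and explain nothing. We therefore restrict them to $\epsilon$ units of information per period. Knowing the model then has little effect on next-period forecasts. Nevertheless, the model leaves nothing learnable out: once it is known, no learnable parameter appreciably changes the distribution of the sample.

Any positive $\epsilon$ will do. Theorem 2 shows that zero will not, if the model must be computed from the finite sample. Theorem 3 shows that zero can be reached if the parameter may depend on the infinite path, as the tail field does.

**Relationship to Earlier Work.** Al-Najjar and Shmaya (2014) prove that the ergodic and tail decompositions of a stationary process are learnable in a time-average sense. Those decompositions do not yield independence. The stationary processes that can be approximated in $\bar d$ by independent blocks are the Bernoulli processes (Shields (1979)), and a process with a trivial tail need not be Bernoulli (see, e.g., Kalikow (1982)).

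The closest statistical result is that of Ornstein and Weiss (1990). They give a scheme that estimates every Bernoulli process in $\bar d$, and show that this cannot be done for all ergodic processes (see also Ryabko (2019)). We reach all stationary processes by changing the target: we estimate the realized component of a suitable representation. Small sufficient descriptions in the weaker sense of code length are familiar from universal coding (see Ay, Müller and Szkoła (2010)).

The closest structural result is the weak Pinsker theorem of Austin (2018). It says that an ergodic process is isomorphic to the product of an i.i.d. process and a process of arbitrarily small entropy. For one *known* ergodic distribution, it already gives a small parameter that leaves nearly independent blocks. Our Lemma 1 is a version of Austin's decomposition theorem, for which we include a short proof, and the repeated use of it at growing scales also follows his paper. What is new here is one rule that works for all distributions from a finite sample, the impossibility at rate zero, and a learnable representation common to all stationary priors.

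## 2 An Overview

Let $A$ be a finite set with at least two elements, let $\Omega=A^{\mathbb N}$, and let $\mu$ be a probability distribution on $\Omega$. The outcome at time $t$ is $X_t$. We write $X^n=(X_1,\dots,X_n)$ and $X_{>n}=(X_{n+1},X_{n+2},\dots)$.

The conditional distribution of $Y$ given $V$ is denoted $[Y|V]$. Entropy, mutual information and relative entropy are $H$, $I$ and $D$, with natural logarithms. Total variation distance is $\|\cdot\|$.

For distributions $\rho,\rho'$ on $A^n$, let $W(\rho,\rho')$ be the least expected number of periods of disagreement over all couplings. Put $\bar d_n=W/n$. For distributions on $\Omega$, $\bar d_n$ is applied to the first $n$ coordinates.

### Representations

A *representation* $\mu=\int\mu_\theta\,d\lambda(\theta)$ amounts to a random variable $\theta$, jointly distributed with the process, such that $\mu_\theta=[X|\theta]$. A $\sigma$-field $G$ on $\Omega$ gives a representation by its regular conditional distributions $\mu_G^\omega$.

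### Learning

**Definition:** A representation is *weakly learnable* if, almost surely,
$$\frac1n\sum_{t\le n}\big\|[X_t|X^{t-1},\theta]-[X_t|X^{t-1}]\big\|\to0 .$$

Jackson, Kalai and Smorodinsky require convergence without averaging. We use the averaged notion of Al-Najjar and Shmaya (2014), who show that even the tail field of a stationary process can fail the stronger one.

The quantity $I(X^n;\theta)$ is the sum over $t\le n$ of the expected differences between the entropies of the two forecasts above. Since entropy is uniformly continuous, weak learnability implies $I(X^n;\theta)=o(n)$.

### Patterns

**Definition:** A distribution $\nu$ *follows a pattern* if, for every finite history $C$ with $\nu(C)>0$,
$$\sup_{S\in\sigma(X_{>n})}|\nu(S|C)-\nu(S)|\to0 .$$
A representation *provides patterns* if almost all of its components follow patterns.

This implies the corresponding condition in Jackson, Kalai and Smorodinsky (1997), which considers only events of bounded duration.

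### Rules

**Definition:** A *rule* assigns to every $n$ and $x\in A^n$ a distribution $\nu_x$ on $A^n$, called a *model*. Its *rate* is
$$\limsup_n\frac1n\log\#\{\nu_x:x\in A^n\}.$$
Writing $\hat\nu_n=\nu_{X^n}$, the rule *fits* $\mu$ if
$$E\,\bar d_n\big([X^n|\hat\nu_n],\hat\nu_n\big)\to0 .$$

Every rule induces a representation of the first $n$ periods, with parameter $\hat\nu_n$. The rule fits when the components of this representation are approximately the announced models.

De Finetti's rule announces the i.i.d. model with the observed frequencies. It has rate zero and fits every exchangeable distribution. The rule that announces the point mass at $x$ fits every distribution, but has rate $\log|A|$.

### Bounded Recall

**Definition:** $\mu$ has *bounded recall* if for every $\eta>0$ there are an integer $r$ and a map $f$ from $A^r$ to distributions on $A$ such that
$$\limsup_n\frac1n\sum_{r<t\le n}E\,D\big([X_t|X^{t-1}]\,\big\|\,f(X_{t-r},\dots,X_{t-1})\big)\le\eta .$$

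Every stationary distribution has bounded recall. Indeed, with $f=[X_{r+1}|X^r]$ the limit is $H(X_{r+1}|X^r)-h$, where $h$ is the entropy rate, and this tends to zero with $r$. Some nonstationary processes also qualify, such as time-homogeneous Markov chains with arbitrary initial states.

### Our Goal

We seek one rule of small rate, with simple models, that fits all these distributions. Throughout, fix positive integers $b_n\to\infty$. They bound the block lengths and may grow arbitrarily slowly.

Section 3 treats finite samples, and Section 4 treats the infinite path. Section 5 collects some remarks. All proofs are in the appendix.

## 3 A Rule That Needs No Prior

Our main result has three parts. The models are simple, they fit, and they make every learnable parameter redundant.

**Theorem 1:** For every $\epsilon>0$ there is a rule of rate at most $\epsilon$, depending only on $A$, $\epsilon$ and $(b_n)$, with the following properties.

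(a) Each model on $A^n$ is a product of distributions on consecutive blocks of length at most $b_n$.

(b) The rule fits every $\mu$ with bounded recall, and in particular every stationary $\mu$.

(c) For every such $\mu$, and all random variables $\xi_n$ with $I(X^n;\xi_n)=o(n)$,
$$E\,\bar d_n\big([X^n|\hat\nu_n,\xi_n],\hat\nu_n\big)\to0
\quad\text{and}\quad
\frac1nE\,D\big([X^n|\hat\nu_n,\xi_n]\,\big\|\,\hat\nu_n\big)\to0 .$$

In (c), $\xi_n$ may be the parameter of any weakly learnable representation. The errors vanish with $\epsilon$ held fixed, and they concern the joint distribution of all $n$ periods.

**Corollary:** Let $\mu$ have bounded recall, and use the rule of Theorem 1.

(i) If $X^*$ is a fresh draw from $\hat\nu_n$, then the $\bar d_n$ distance between the distributions of $X^*$ and $X^n$ tends to zero, while $I(X^n;X^*)\le\epsilon n+o(n)$.

(ii) Suppose that $F_n(x,\nu)$ changes by at most $1/n$ when one coordinate of $x$ changes. Then
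$$E\Big|F_n(X^n,\hat\nu_n)-\int F_n(x,\hat\nu_n)\,d\hat\nu_n(x)\Big|\to0 .$$

(iii) The model's forecasts are close to those of a Bayesian who sees only the past:
$$\limsup_n\frac1n\sum_{t\le n}E\big\|\hat\nu_n(X_t=\cdot\,|X^{t-1})-[X_t|X^{t-1}]\big\|\le\sqrt{\epsilon/2}.$$

Part (i) says that, from one record of an unknown stationary process, one can produce a second record of the same length that has asymptotically the right distribution and shares little information with the first.

For any single $\mu$ with bounded recall, letting $\epsilon$ fall slowly enough with $n$ gives a fitting rule of rate zero. This cannot be done for all $\mu$ at once, even if the models are allowed to be arbitrary distributions.

**Theorem 2:** No rule of rate zero fits every stationary ergodic distribution.

## 4 A Universal $\sigma$-Field

The infinite path identifies its own ergodic component, and hence how slowly $\epsilon$ must fall. This allows the obstacle in Theorem 2 to be bypassed.

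Divide time into consecutive *windows* of lengths $1,2,3,\dots$.

**Theorem 3:** There are a $\sigma$-field $G$ containing the tail field and a $G$-measurable map $\omega\mapsto\nu^\omega$, both depending only on $A$ and $(b_n)$, with the following properties. Each $\nu^\omega$ is a product of distributions on consecutive blocks, and the blocks in window $i$ have length at most $b_i$. For every stationary $\mu$:

(a) the representation by $G$ is weakly learnable;

(b) it provides patterns;

(c) $\int\bar d_n(\mu_G^\omega,\nu^\omega)\,d\mu(\omega)\to0$.

Thus every finite-state stationary process is a weakly learnable mixture of patterns whose blocks are independent, up to changes in a vanishing expected fraction of the periods. As in de Finetti's theorem, the model attached to a path is the same for all priors.

## 5 Additional Remarks

Theorem 1 bears on the value of information. Suppose that $\mu$ has bounded recall and an agent must choose among finitely many plans for the $n$ periods. Suppose also that no single outcome affects the payoff of a plan by more than $1/n$. By part (c), the expected payoffs of all plans given $\hat\nu_n$ and a weakly learnable $\theta$ are, in mean, uniformly close to their payoffs under $\hat\nu_n$. An agent who is told only the model, and optimizes against it, therefore does asymptotically at least as well as one who knows $\mu$ and is told $\theta$.

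The model $\hat\nu_n$ describes the sampled periods and does not extrapolate beyond them. We do not claim that it is unique, that it can be computed efficiently, or that convergence is uniform in $\mu$. An efficient rule would be of interest.

## Appendix: Proofs

Auxiliary random variables are defined on extensions of the probability space. For $Y\in A^N$ and $\ell$ dividing $N$, the *$\ell$-blocks* are the $N/\ell$ consecutive intervals of length $\ell$. Their total correlation is
$$T_\ell(Y)=\sum_BH(Y_B)-H(Y)\ge0 .$$
We also write $T_\ell(p)$ when $Y$ has distribution $p$.

The first lemma is a version of Theorem B of Austin (2018). The deletion step and the use of the quantity in (2) are his. We replace his decrement argument by concavification, as in Aumann and Maschler (1995). For a related use of convex envelopes in entropy inequalities, see Anantharam et al. (2013).

**Lemma 1:** Let $Y\in A^N$, let $\ell$ divide $N$, and let $0<\delta<1$. There is a finite-valued $Z$ with $I(Y;Z)\le2T_\ell(Y)/\delta$ such that each $q=[Y|Z=z]$ satisfies
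$$W(\rho,q)\le\Big(\delta+\frac{\tau\ell}4\Big)N+\frac{D(\rho\|q)}\tau\qquad\text{for all distributions }\rho\text{ and all }\tau>0.\tag{1}$$

**Proof:** Let $Y_1,\dots,Y_K$ be the $\ell$-blocks of $Y$, and let $T=T_\ell(Y)$.

*Step 1: deleting a few blocks.* Start with $S=\{1,\dots,K\}$. As long as some $i\in S$ has $I(Y_i;Y_{S\setminus i})>T/(\delta K)$, delete one such $i$. A deletion lowers the total correlation of the remaining blocks by exactly $I(Y_i;Y_{S\setminus i})$. Hence at most $\delta K$ blocks are deleted. For the final $S$,
$$H(Y_S)-\sum_{i\in S}H(Y_i|Y_{S\setminus i})\le\sum_{i\in S}I(Y_i;Y_{S\setminus i})\le T/\delta.\tag{2}$$

*Step 2: choosing the representation.* For a distribution $q$ of the blocks in $S$, let $q_{-i}$ be its marginal without block $i$. Set
$$\Phi(q)=\sum_{i\in S}\big(H(q)-H(q_{-i})\big)-\tfrac12H(q).$$
The chain rule gives $\Phi(q)\le\frac12H(q)$.

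Choose a finite-valued $Z$ that maximizes $E\,\Phi([Y_S|Z])$. A maximizer exists because the convex hull of the graph of $\Phi$ is compact. Comparing with a constant $Z$ and using (2),
$$\tfrac12H(Y_S|Z)\ge E\,\Phi([Y_S|Z])\ge\tfrac12H(Y_S)-T/\delta .$$
Generate $Z$ from $Y_S$ alone. Then $I(Y;Z)=I(Y_S;Z)\le2T/\delta$.

*Step 3: the first-order condition.* Let $q=[Y_S|Z=z]$ and $\rho\ll q$. For small $s>0$ write $q=s\rho+(1-s)q_s$, where $q_s$ is a distribution. Maximality gives $\Phi(q)\ge s\Phi(\rho)+(1-s)\Phi(q_s)$. Also,
$$H(q)-sH(\rho)-(1-s)H(q_s)=sD(\rho\|q)+(1-s)D(q_s\|q)=sD(\rho\|q)+O(s^2),$$
and the same holds for each marginal. Dividing by $s$ and letting $s\to0$ gives
$$D(\rho\|q)\le2\sum_{i\in S}\big(D(\rho\|q)-D(\rho_{-i}\|q_{-i})\big).\tag{3}$$

*Step 4: concentration.* We use Herbst's argument and the duality of Bobkov and Götze (1999). Let $F$ be 1-Lipschitz in the number of disagreeing periods. Put $\psi(\tau)=\log\int e^{\tau F}dq$, and apply (3) with $\rho$ proportional to $e^{\tau F}q$.

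The left side of (3) is $\tau\psi'(\tau)-\psi(\tau)$. The $i$th summand is an average of relative entropies between conditional distributions of block $i$ given the other blocks. With those blocks fixed, $F$ ranges over an interval of length at most $\ell$. Each such relative entropy therefore equals $\int_0^\tau s\,\mathrm{Var}_s(F)\,ds\le\tau^2\ell^2/8$, where $\mathrm{Var}_s$ refers to the conditional distribution tilted by $e^{sF}$.

It follows that $(\psi(\tau)/\tau)'\le\ell N/4$, and so
$$\psi(\tau)\le\tau\int F\,dq+\tau^2\ell N/4 .$$
Now let $\rho$ be arbitrary. Since $\tau\int F\,d\rho\le\psi(\tau)+D(\rho\|q)$, Kantorovich duality gives $W(\rho,q)\le\tau\ell N/4+D(\rho\|q)/\tau$ on the blocks in $S$. Restoring the deleted blocks adds at most $\delta N$ to $W$ and does not decrease $D$. This proves (1). ∎

The next lemma is the sequential coupling of Marton (1986).

**Lemma 2:** Let $Y=(Y_1,\dots,Y_m)$ be a sequence of random strings of fixed lengths, and let $q_1,\dots,q_m$ be $V$-measurable distributions on strings of those lengths. Then
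$$E\,W\Big([Y|V],\bigotimes_jq_j\Big)\le\sum_jE\,W\big([Y_j|V,Y_{<j}],q_j\big).$$

**Proof:** Given $V$ and the earlier pairs, draw $(Y_j,Y_j')$ from an optimal coupling of $[Y_j|V,Y_{<j}]$ and $q_j$. Given $V$, the sequences $Y$ and $Y'$ then have the required distributions. ∎

We next measure how far additional information can move a conditional distribution. This is a numerical form of the notion of extremality in Ornstein theory (see Section 9 of Austin (2018)). For $Y\in A^L$ and finite-valued $V$, put
$$\Gamma_\tau(Y|V)=\sup_\zeta\Big\{E\,W\big([Y|V,\zeta],[Y|V]\big)-\frac{I(Y;\zeta|V)}\tau\Big\},$$
where $\zeta$ ranges over all random variables jointly distributed with $(Y,V)$.

This quantity lies in $[0,L]$ and is nondecreasing in $\tau$. Since $\zeta$ can be chosen separately for each value of $V$, it is the average of the corresponding suprema over the values of $V$.

We use one further result to turn random labels into deterministic ones.

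**Theorem A** (Li and El Gamal (2018), Theorem 1): For any finite-valued pair $(Y,Z)$ there is a finite-valued $U$, independent of $Y$, such that $Z$ is a function of $(Y,U)$ and, with information measured in bits,
$$H(Z|U)\le I(Y;Z)+\log_2(I(Y;Z)+1)+4 .$$

For $Y\in A^L$ this gives, in natural units, $H(Z|U)\le I(Y;Z)+\kappa_L$, where
$$\kappa_L=3+\log(1+L\log_2|A|)=o(L).$$

**Lemma 3:** Let $L$ be a power of two, $Y\in A^L$, and $0<\epsilon\le1$. Put $\delta_k=4^{-k}$ and $\ell_0=1$. For $k\ge1$ let $\ell_k$ be the least power of two in $[\ell_{k-1},L]$ such that
$$T_{\ell_k}(Y)\le\epsilon\,\delta_k^3L/\ell_{k-1}.\tag{4}$$
(It exists because $T_L(Y)=0$.) Put $\tau_k=\delta_k/\ell_k$. Then there is a function $g:A^L\to\mathbb N$ such that $H(g(Y))\le\epsilon L+2\kappa_L$ and
$$\Gamma_{\tau_k}(Y|g(Y))\le2^{3-k}L+4\cdot8^k\ell_k\kappa_L\qquad\text{for every }k\ge1 .$$

**Proof:** We first record an inequality. Suppose that labels $V_B$ are generated from the disjoint blocks $Y_B$ of a string $Y$ by independent randomizations, and let $V=(V_B)$. Then $I(Y;V)\le\sum_BI(Y_B;V_B)$, and so
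$$\sum_BH(Y_B|V_B)-H(Y|V)\le\sum_BH(Y_B)-H(Y).\tag{5}$$

*Step 1: labels at successive scales.* At level $k\ge1$ we attach a label $Z_B^k$ to each $\ell_{k+1}$-block $B$. Let $V^k$ collect all labels of levels at most $k$, with $V^0$ constant. Let $V_B^k$ collect those of them that are attached to blocks contained in $B$.

To define $Z_B^k$, apply Lemma 1 to $[Y_B|V_B^{k-1}]$ with parameters $\ell_k$ and $\delta_k$. Generate $Z_B^k$ from $(Y_B,V_B^{k-1})$, using a fresh randomization for each $B$. Then
$$
I(Y;V^k|V^{k-1})\le\sum_BI(Y_B;Z_B^k|V_B^{k-1})\le\frac2{\delta_k}\sum_BE\,T_{\ell_k}\big([Y_B|V_B^{k-1}]\big)\le\frac2{\delta_k}T_{\ell_k}(Y).
$$
For the last inequality, note that labels of levels below $k$ are generated separately within the $\ell_k$-blocks. Since conditioning reduces entropy, (5) applied inside $B$ bounds the summand by $T_{\ell_k}(Y_B)$. These bounds add up to at most $T_{\ell_k}(Y)$.

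There are finitely many block lengths, so (4) forces $T_{\ell_k}(Y)=0$ for large $k$. At those levels the labels may be taken constant. The collection $Z$ of all labels is therefore finite-valued. By (4), for every $k\ge0$,
$$I(Y;Z|V^k)\le\sum_{j>k}\frac{2\epsilon\delta_j^2L}{\ell_{j-1}}\le\frac{\epsilon\delta_k^2L}{4\ell_k}.\tag{6}$$

*Step 2: the effect of level $k$.* Let $k\ge1$ and $\nu^k=\bigotimes_B[Y_B|V_B^k]$, the product being over the $\ell_{k+1}$-blocks. For any $\zeta$, Lemma 2 and (1) give
$$E\,W\big([Y|V^k,\zeta],\nu^k\big)\le\tfrac54\delta_kL+\frac1{\tau_k}\Big(\sum_BH(Y_B|V_B^k)-H(Y|V^k,\zeta)\Big).$$
By (5), the expression in parentheses is at most $T_{\ell_{k+1}}(Y)+I(Y;\zeta|V^k)$. By (4), $T_{\ell_{k+1}}(Y)/\tau_k\le\delta_kL/4$. Hence
$$E\,W\big([Y|V^k,\zeta],\nu^k\big)\le\tfrac32\delta_kL+I(Y;\zeta|V^k)/\tau_k.\tag{7}$$

*Step 3: removing the randomization.* Apply Theorem A to $(Y,Z)$, and write $Z=g_U(Y)$. Then
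$$I(Y;Z,U)=H(Z|U)\le I(Y;Z)+\kappa_L .$$
Consequently $H(Z|U)\le\epsilon L/4+\kappa_L$ by (6), and $I(Y;Z,U|V^k)\le I(Y;Z|V^k)+\kappa_L$.

Apply (7) to $(Z,U)$ and to $(Z,U,\zeta)$, and use the triangle inequality. Together with (6), this gives
$$\Gamma_{\tau_k}(Y|Z,U)\le3\delta_kL+\frac{2I(Y;Z,U|V^k)}{\tau_k}\le4\delta_kL+\frac{2\kappa_L}{\tau_k}=:a_k .$$

Since $U$ is independent of $Y$, the function
$$u\mapsto\frac{H(g_u(Y))}{2(\epsilon L/4+\kappa_L)}+\sum_{k\ge1}\frac{\Gamma_{\tau_k}(Y|g_u(Y))}{2^{k+1}a_k}$$
has mean at most 1 under the distribution of $U$. Choose $u$ at which it is at most 1, and take $g=g_u$. Each term is then at most 1, which gives the stated bounds. ∎

**Construction of the rule.** We may assume $\epsilon\le1$. Let $L=L_n$ be the largest power of two with $L\le b_n$ and $|A|^L\le\sqrt n$, or $L=1$ if there is none. Then $L_n\to\infty$.

Put $m=\lfloor n/L\rfloor$. Write $x=(y_1,\dots,y_m,x')$, where each $y_j$ is in $A^L$ and $x'$ is the remainder. Let $p$ be the empirical distribution of $y_1,\dots,y_m$. For each possible $p$, fix a function $g_p$ given by Lemma 3 for $Y\sim p$. Set $z_j=g_p(y_j)$ and
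$$\theta_n(x)=(p,z_1,\dots,z_m,x'),\qquad \nu_x=\bigotimes_{j=1}^mp(\,\cdot\mid g_p=z_j)\ \otimes\ (\text{point mass at }x').$$
The model is a function of $\theta_n(x)$.

The number of pairs $(p,x')$ is at most $e^{M_n}$, where $M_n=|A|^L\log(n+1)+L\log|A|=o(n)$. Given $p$, the sequence $(z_j)$ has empirical distribution $w=p\circ g_p^{-1}$, and there are at most $e^{mH(w)}$ such sequences. By Lemma 3,
$$\log\#\{\theta_n(x):x\in A^n\}\le\epsilon n+2m\kappa_L+M_n=\epsilon n+o(n),\tag{8}$$
where the $o(n)$ term does not depend on $\epsilon$.

From now on $p$, $w$ and $\theta_n$ are computed from the random sample $X^n$. Let $\gamma_\tau(p)$ be $\Gamma_\tau(Y|g_p(Y))$ for $Y\sim p$. Define
$$D_n=E\,D\big([X^n|\theta_n]\,\big\|\,\hat\nu_n\big),\qquad\beta_n(\mu,\epsilon,\tau)=m\,E\gamma_\tau(p)+D_n/\tau .$$
Both are continuous functions of the distribution of $X^n$.

**Lemma 4:** If $\mu$ has bounded recall, then $D_n=o(n)$ and
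$$\lim_{\tau\downarrow0}\limsup_n\beta_n(\mu,\epsilon,\tau)/n=0 .$$
Moreover, for every random variable or $\sigma$-field $\xi$ and every $\tau>0$,
$$E\,D\big([X^n|\theta_n,\xi]\,\big\|\,\hat\nu_n\big)=D_n+I(X^n;\xi|\theta_n),\tag{9}$$
$$E\,W\big([X^n|\theta_n,\xi],\hat\nu_n\big)\le\beta_n(\mu,\epsilon,\tau)+I(X^n;\xi|\theta_n)/\tau.\tag{10}$$

**Proof:** *Step 1: the use of bounded recall.* For a power of two $\ell\le L$, let $p_B$ be the marginals of $p$ on the $\ell$-blocks. Put
$$\Delta_n(\ell)=m\,E\sum_BH(p_B)-H(X^n)+M_n .$$
Given $(p,x')$ there are at most $e^{mH(p)}$ samples. So $H(X^n)\le M_n+m\,EH(p)$, and
$$0\le m\,E\,T_\ell(p)\le\Delta_n(\ell).\tag{11}$$

Take $\eta$, $r$ and $f$ as in the definition of bounded recall, and let $\ell>r$. Consider the distribution on $A^\ell$ that draws the first $r$ outcomes uniformly and the rest according to $f$. Each $H(p_B)$ is at most the cross-entropy of $p_B$ against this distribution. Therefore
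$$m\sum_BH(p_B)\le\frac{nr}\ell\log|A|-\sum_{r<t\le n}\log f(X_{t-r},\dots,X_{t-1})(X_t).$$
The last term, including its minus sign, has expectation at most $H(X^n)+\eta n+o(n)$. Since $\eta$ is arbitrary,
$$\lim_{\ell\to\infty}\limsup_n\Delta_n(\ell)/n=0.\tag{12}$$

*Step 2: relative entropy.* For every sample, $-\log\nu_x(x)=m(H(p)-H(w))$. The counting before (8) gives $H(\theta_n)\le M_n+m\,EH(w)$. Thus
$$D_n=E\big(-\log\hat\nu_n(X^n)\big)-H(X^n)+H(\theta_n)\le m\,EH(p)-H(X^n)+M_n\le\Delta_n(\ell).$$
By (12), $D_n=o(n)$. Conditioning also on $\xi$ lowers the conditional entropy of $X^n$ by $I(X^n;\xi|\theta_n)$, which gives (9).

*Step 3: the selected scales do not escape to infinity.* The scales $\ell_k$ of Lemma 3 depend on $p$ and so are random. We claim that each $\ell_k$ is bounded in probability as $n\to\infty$. This is clear for $k=0$.

Suppose that $P(\ell_{k-1}>s)\le\eta$ for all large $n$. By (11), (12) and Markov's inequality, there is a power of two $s'\ge s$ such that, for all large $n$,
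$$P\big(T_{s'}(p)>\epsilon\delta_k^3L/s\big)\le\eta .$$
Outside these two events, $s'$ is an admissible choice in (4). So $P(\ell_k>s')\le2\eta$, and the claim follows by induction.

Now fix $k$ and $\eta$, and choose $s$ with $P(\ell_k>s)\le\eta$ for large $n$. For $\tau\le\delta_k/s$, Lemma 3 and the monotonicity of $\Gamma_\tau$ give
$$E\gamma_\tau(p)/L\le\eta+2^{3-k}+4\cdot8^ks\,\kappa_L/L .$$
The last term vanishes as $n\to\infty$. Since $k$ and $\eta$ are arbitrary and $D_n=o(n)$, the assertion about $\beta_n$ follows.

*Step 4: coupling.* Let $Y_1,\dots,Y_m$ be the $L$-blocks of the sample. Let $J$ be uniform on $\{1,\dots,m\}$ and independent of everything else. Put $V=g_p(Y_J)$ and $\zeta=(J,\theta_n,\xi,Y_{<J})$.

Whatever $\mu$ is, the conditional distribution of $Y_J$ given $p$ is exactly $p$. Hence $[Y_J|p,V]$ is the $J$th factor of $\hat\nu_n$. Also, $\zeta$ determines $(p,V)$. Lemma 2, followed by the definition of $\Gamma_\tau$ applied conditionally on $p$, gives
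$$E\,W\big([X^n|\theta_n,\xi],\hat\nu_n\big)\le m\,E\,W\big([Y_J|\zeta],[Y_J|p,V]\big)\le m\,E\gamma_\tau(p)+\frac m\tau E\,D\big([Y_J|\zeta]\,\big\|\,[Y_J|p,V]\big).$$
By the chain rule, $m$ times the last expectation equals the left side of (9). This proves (10). ∎

**Proof of Theorem 1:** Part (a) holds by construction, and (8) bounds the rate.

Since $\theta_n$ is a function of $X^n$, we have $I(X^n;\xi_n|\theta_n)\le I(X^n;\xi_n)=o(n)$. Divide (9) and (10) by $n$, let $n\to\infty$, and then let $\tau\downarrow0$. This proves (c) with conditioning on $(\theta_n,\xi_n)$. Both $W$ and $D$ are convex in their first argument, so the same limits hold with conditioning on the coarser pair $(\hat\nu_n,\xi_n)$.

Part (b) is the case of constant $\xi_n$. ∎

**Proof of the Corollary:** For (i), use the joint convexity of $W$ and the bound $I(X^n;X^*)\le H(\hat\nu_n)$.

For (ii), the function $x\mapsto|F_n(x,\nu)-\int F_n(\cdot,\nu)\,d\nu|$ also changes by at most $1/n$ per coordinate. Its integral under any of our models $\nu$ is at most $\sqrt{L/n}$, by the Efron–Stein inequality. Theorem 1(b) transfers this bound to $[X^n|\hat\nu_n]$, with a vanishing expected error.

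For (iii), compare both forecasts with $[X_t|X^{t-1},\hat\nu_n]$. By the chain rule, the expected relative entropies of this forecast from the model's forecast add up to $o(n)$. Those from $[X_t|X^{t-1}]$ add up to $I(X^n;\hat\nu_n)\le\epsilon n+o(n)$. Now apply the inequalities of Pinsker and Jensen. ∎

**Proof of Theorem 2:** Suppose that a rule of rate zero fits every stationary ergodic distribution.

We construct sets $C_k\subset A^{s_k}$ of $2^{k+3}$ words. Each word of $C_{k+1}$ is a concatenation of words of $C_k$. Distinct words of $C_k$ differ in at least a fraction
$$d_k=\tfrac12\prod_{1\le j<k}(1-2^{-j-2})\ge\tfrac14$$
of their positions. For $C_1$, take the rows of a Hadamard matrix of order 16, written in two letters of $A$.

Given $C_k$, let $\mu_k$ be obtained by concatenating independent uniform words of $C_k$ and starting at a uniform position of the first word. This distribution is stationary and ergodic.

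*Step 1: $\mu_k$ is spread out.* Fix $y\in A^n$ and the starting position. The sample contains $u\ge n/s_k-2$ complete words. In each of these $u$ places, at most one word of $C_k$ differs from $y$ in fewer than $s_k/8$ positions.

For large $n$, a sample within Hamming distance $n/32$ of $y$ must use that word in at least $u/2$ places. This has probability at most $2^u16^{-u/2}=2^{-u}$. So, with $c=1/(2s_k)$ and $n$ large, every ball of radius $n/32$ has $\mu_k$-probability at most $e^{-cn}$.

*Step 2: the announced models are spread out.* Call $x\in A^n$ *diffuse* if
$$\int\mathrm{dist}(y,S)\,d\nu_x(y)\ge n/64\quad\text{for every nonempty }S\subset A^n\text{ with }|S|\le e^{cn/2},$$
where dist is Hamming distance.

The rule has rate zero. So, with $\mu_k$-probability tending to one, the realized value of $\hat\nu_n$ has probability at least $e^{-cn/4}$. For such a value, Step 1 shows that $[X^n|\hat\nu_n]$ gives mass at most $e^{-cn/4}$ to the $n/32$-neighborhood of any such $S$. The function $\mathrm{dist}(\cdot,S)$ is 1-Lipschitz, and the rule fits $\mu_k$. Hence $\mu_k(X^n\text{ is diffuse})\to1$.

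*Step 3: the next set of words.* Draw $2^{k+4}$ independent words, each a concatenation of $4n$ independent uniform words of $C_k$. With probability tending to one as $n\to\infty$, they have the following two properties.

First, any two of them agree in at most a fraction $2/|C_k|$ of their $4n$ constituent words. This follows from the law of large numbers, and gives the separation $d_{k+1}$.

Second, in each word, at least half of all positions begin a diffuse string of length $n$ lying inside that word. Indeed, in a random word, the string that begins at a uniform position among the first $3ns_k$ has the distribution of $X^n$ under $\mu_k$. So the expected fraction of non-diffuse strings at those positions tends to zero.

Choose $n=n_k\ge k$ and a set $C_{k+1}$ with both properties, so that $s_{k+1}=4n_ks_k$. Take $n_k$ large enough that also $|C_{k+1}|^2s_{k+1}\le e^{cn_k/2}$.

*Step 4: the limit.* Let $\Omega_k$ consist of all shifts of infinite concatenations of words of $C_k$. These sets are nonempty, compact and decreasing, and the shift maps each into itself. Their intersection therefore carries a stationary ergodic distribution $\mu$.

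Let $S_k$ be the set of strings of length $n_k$ that occur in $\Omega_{k+1}$. Then $|S_k|\le|C_{k+1}|^2s_{k+1}$, so $S_k$ is small enough for the definition in Step 2. Under $\mu$, the distribution $[X^{n_k}|\hat\nu_{n_k}]$ is supported on $S_k$. Its $\bar d_{n_k}$ distance from $\hat\nu_{n_k}$ is thus at least $1/64$ whenever the sample is diffuse.

In every sequence of $\Omega_{k+1}$, the positions that begin a diffuse string have lower density at least $1/2$. By stationarity, $\mu(X^{n_k}\text{ is diffuse})\ge1/2$. Hence
$$E\,\bar d_{n_k}\big([X^{n_k}|\hat\nu_{n_k}],\hat\nu_{n_k}\big)\ge1/128\quad\text{for all }k,$$
and the rule does not fit $\mu$. This is a contradiction. ∎

**Proof of Theorem 3:** Let $N_i=i(i+1)/2$, and let $X_{(i)}$ be the outcomes in window $i$, which ends at time $N_i$. For stationary $\mu$ with entropy rate $h$, put
$$R_i(\mu)=\sum_{j\le i}\big(H(X^j)-jh\big)=o(N_i).$$

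*Construction.* Let $s_0=1$ and $i_0=0$. For $r\ge1$, let $s_r$ be the least integer $s\ge s_{r-1}$ with
$$\limsup_n\beta_n(\mu,1/r,1/s)/n<1/r .$$
It exists by Lemma 4. Let $i_r$ be the least integer above $i_{r-1}$ such that
$$\beta_i(\mu,1/r,1/s_r)\le i/r\quad\text{and}\quad s_rR_i(\mu)\le N_i/r\qquad\text{for all }i\ge i_r.\tag{13}$$
Put $\epsilon_i(\mu)=1/r$ for $i_r\le i<i_{r+1}$, and $\epsilon_i(\mu)=1$ for $i<i_1$. Each $\epsilon_i$ is a Borel function of $\mu$, and $\epsilon_i(\mu)\to0$.

Let $e(\omega)$ be the stationary distribution given by the limiting frequencies of finite strings in $\omega$. If these limits do not all exist, let it be some fixed stationary distribution. Then $e$ is a Borel function of $X_{>n}$ for every $n$.

Apply the rule with parameter $\epsilon_i(e(\omega))$ to $X_{(i)}$. Call the resulting statistic $\vartheta_i$ and the resulting model $\nu_i$. Define
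$$\nu^\omega=\bigotimes_i\nu_i,\qquad G_n=\sigma(\vartheta_1,\vartheta_2,\dots;X_{>n}),\qquad G=\bigcap_nG_n .$$
These objects do not depend on a prior, and $\nu^\omega$ is $G$-measurable. If $n\le N_i$, then $G_n=\sigma(\vartheta_1,\dots,\vartheta_i;X_{>n})$.

*Proof of (a).* Let $N_{i-1}<n\le N_i$. Given $X_{>n}$, the vector $(\vartheta_1,\dots,\vartheta_i)$ takes at most $Q_n$ values, where $Q_n$ depends only on $e$. By (8), we may take $\log Q_n=o(n)$.

The marginal of $\mu_G^\omega$ on $A^n$ is a function of this vector and of $X_{>n}$. Summing over the values of the vector and over $A^n$ gives
$$E\left(\frac{\mu_G^\omega(X^n)}{\mu(X^n|X_{>n})}\;\Big|\;X_{>n}\right)\le Q_n .$$
By the Borel–Cantelli lemma, the ratio is almost surely at most $n^2Q_n$ for all large $n$.

By the ergodic theorem and the Shannon–McMillan–Breiman theorem, $-\frac1n\log\mu(X^n|X_{>n})$ and $-\frac1n\log\mu(X^n)$ have the same almost sure limit. That limit is the conditional expectation of $-\log\mu(X_1|X_{>1})$ given the invariant field. Therefore
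$$\limsup_n\frac1n\log\frac{\mu_G^\omega(X^n)}{\mu(X^n)}\le0\quad\text{almost surely.}\tag{14}$$

The passage from such a bound to merging is due to Lehrer and Smorodinsky (1996). A direct argument is as follows. Let $P_t=[X_t|X^{t-1},G]$ and $P_t'=[X_t|X^{t-1}]$, and put $\alpha_t=\sum_{a\in A}\sqrt{P_t(a)P_t'(a)}$. Then
$$\sqrt{\mu(X^n)/\mu_G^\omega(X^n)}\ \Big/\prod_{t\le n}\alpha_t$$
is a nonnegative martingale for the filtration $G\vee\sigma(X^n)$, and so is almost surely bounded. Since $\|P_t-P_t'\|^2\le1-\alpha_t^2\le-2\log\alpha_t$, we obtain
$$\sum_{t\le n}\|P_t-P_t'\|^2\le\log\frac{\mu_G^\omega(X^n)}{\mu(X^n)}+O(1).$$
Now (14) and the Cauchy–Schwarz inequality give weak learnability.

*Proof of (b).* Let $C$ be a finite history and $S$ a cylinder in $\sigma(X_{>n})$. Since $S\in G_n$ and $G\subset G_n$, almost surely
$$\big|\mu_G^\omega(C\cap S)-\mu_G^\omega(C)\mu_G^\omega(S)\big|\le E\Big(\big|\mu(C|G_n)-\mu(C|G)\big|\;\Big|\;G\Big).$$
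The right side does not depend on $S$. It tends to zero almost surely, by reversed martingale convergence and conditional dominated convergence. There are countably many cylinders, and for each $\omega$ the bound extends from them to all of $\sigma(X_{>n})$. So almost every $\mu_G^\omega$ follows a pattern.

*Proof of (c).* First let $\mu$ be ergodic, so that $e=\mu$ almost surely. Put
$$c_j=I\big(X_{(j)};\,G,X^{N_{j-1}}\,\big|\,\vartheta_j\big)\ge0 .$$
By stationarity and the chain rule,
$$\sum_{j\le i}c_j=\sum_{j\le i}\big(H(X^j)-H(\vartheta_j)\big)-H(X^{N_i}|G).$$
Since $H(X^{N_i}|X_{>N_i})=N_ih$, we also have
$$H(X^{N_i}|G)\ge H(X^{N_i}|\vartheta_1,\dots,\vartheta_i,X_{>N_i})\ge N_ih-\sum_{j\le i}H(\vartheta_j).$$
Hence $\sum_{j\le i}c_j\le R_i(\mu)$.

Apply Lemma 2 across the windows, and (10) and (13) within each window $j\ge i_1$. For $i_r\le i<i_{r+1}$ this gives
$$E\,W\Big([X^{N_i}|G],\bigotimes_{j\le i}\nu_j\Big)\le N_{i_1}+\sum_{j\le i}j\,\epsilon_j(\mu)+s_rR_i(\mu)=o(N_i).$$
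Taking marginals does not increase $W$, and $N_i/N_{i-1}\to1$. This proves (c) for ergodic $\mu$.

Finally, let $\mu$ be any stationary distribution. Conditioning on $e$ gives its ergodic decomposition. Each $G_n$ is countably generated and contains $\sigma(e)$. So the conditional probabilities of cylinders given $G_n$ under $\mu$ are also versions of those under almost every ergodic component. By reversed martingale convergence, the same is true of conditional probabilities given $G$. Integrating the ergodic case over the components, and using $\bar d_n\le1$, proves (c). ∎
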